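# On the exact reach of local subproblem solvers in augmented Lagrangian schemes for subanalytic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the subproblems of the safeguarded augmented Lagrangian method are solved to approximate first-order stationarity, AL-regularity is the weakest constraint qualification that makes feasible limit points KKT. We determine what is gained by solving the subproblems better, for problems with $C^2$ subanalytic data. Suppose that they are solved to second-order stationarity with a vanishing tolerance $O(\rho_k^{-\theta})$, where $\rho_k$ is the penalty parameter and $\theta\geqslant 0$ is rational. We describe, from the constraints alone, exactly which objective gradients can occur at a feasible limit point with divergent multipliers. This gives necessary and sufficient constraint qualifications for KKT limit points and for bounded multipliers. In the necessity statements, the objective may depend on one additional unconstrained variable, and the penalty parameters and bounded multiplier estimates may be chosen freely within the rules of the method. At $\theta=1$ the guarantees equal those of exact local minimization, so no stopping rule that accepts nondegenerate local minimizers can improve them. For boundedness of the multipliers, all exponents $\theta<1$ are equivalent. The new conditions are strictly weaker than AL-regularity and the error bound, respectively, and they do not imply Abadie's condition.

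**Keywords:** Augmented Lagrangian methods, Constraint qualifications, Inexact subproblems, Subanalytic functions.

**AMS subject classifications:** 90C30, 90C46, 65K05, 32B20

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\leqslant 0, \tag{NLP}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^2$ and subanalytic. This class contains all real analytic functions and all $C^2$ semialgebraic functions.

Andreani, Haeser, Mito, Ramos and Secchin [3] described the feasible limit points of the safeguarded augmented Lagrangian method when any approximate stationary point of a subproblem is accepted. They showed that a condition called *AL-regularity* is the weakest constraint qualification (CQ) under which these points satisfy the Karush–Kuhn–Tucker (KKT) conditions. They also showed that it implies Abadie's CQ. Later, the error bound condition was identified as the weakest CQ that keeps the multipliers of that method bounded, for constraints with locally Lipschitz derivatives [5]. See [13] for composite problems.

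A better theory must therefore demand more from the subproblem solver. Two such demands appear in [3]. One is a second-order test, which is suggested there as a likely source of improvement. The other is higher accuracy, whose effect is less clear: Section 2.3 of [3] shows that exact solves can make some minimizers unreachable.

Second-order tests were incorporated into the method in [2]. The closest work to ours is [4], which finds the weakest CQ for convergence to weak second-order stationary points when the tolerances merely tend to zero. For complementarity constraints under a tailored linear independence condition, a second-order test improves the C-stationarity of [12] to M-stationarity [6], and moves between faces of the feasible set give strong stationarity [10]. Inexact solves are also known to weaken several relaxation methods [14].

These results leave open a basic question. For general constraints, what is the best guarantee that local minimization of the subproblems can give, and how accurately must they be solved to obtain it?

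### 1.1 Main contributions

Let the subproblems be solved to second-order stationarity with a vanishing tolerance $O(\rho_k^{-\theta})$, for a rational $\theta\geqslant0$. We attach to each feasible point $x^*$ a cone $K_\theta(x^*)$ that depends only on the constraints, and we prove the following.

- The cone consists exactly of the negative objective gradients that can occur at $x^*$ with divergent multipliers (Theorem 1).
- Its inclusion in the KKT cone is the weakest CQ for KKT limit points (Theorem 2). Its emptiness is the weakest CQ for bounded multipliers (Theorem 3).
- Every element of $K_1(x^*)$ is realized by a polynomial objective and by exact, nondegenerate local minimizers of the subproblems. Hence neither more accuracy nor higher-order tests can weaken these CQs beyond $\theta=1$.
- For bounded multipliers there are just two regimes, $\theta<1$ and $\theta\geqslant1$. Each is characterized by a curvature property of the infeasibility measure (Theorem 3).
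- Without a second-order test, even exact solves do not allow AL-regularity to be weakened (Proposition 1).

Section 4 verifies the new conditions for several families of singular constraints, including $XZ=0$ and $\det X=0$.

All necessity statements allow the objective to depend on one extra variable that does not appear in the constraints. As in [3], they also use the freedom in choosing the penalty parameters and the safeguarded estimates. The sufficiency statements hold for every such choice and need no extra variable.

Our main device is to replace the iterates by a subanalytic arc and to differentiate the stationarity equation along it. Differentiation along a penalty trajectory is classical at regular solutions [11]. Here it is carried out with no regularity assumption, and it yields a curvature inequality stronger than the one tested by the algorithm.

### 1.2 Notation

Vector norms are Euclidean. We write $c\doteq(h,g)$, and denote by $\mathcal E$ and $\mathcal I$ the indices of equalities and inequalities. Let $\pi$ be the projection onto $\Lambda\doteq\mathbb R^m\times\mathbb R^p_+$, and put

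$$r(x)\doteq\pi(c(x)),\qquad \phi(x)\doteq\|r(x)\|,\qquad P(x)\doteq\tfrac12\phi(x)^2 .$$

Then $\nabla P=\sum_i r_i\nabla c_i$, and $\nabla\phi=\nabla P/\phi$ at infeasible points. For an index set $J\supset\mathcal E$, let $A_J(x)$ have the rows $\nabla c_i(x)^T$, $i\in J$, and let

$$\nabla^2_JP\doteq\sum_i r_i\nabla^2c_i+A_J^TA_J .$$

A feasible point $x^*$ is KKT when $-\nabla f(x^*)$ belongs to

$$K(x^*)\doteq\Big\{\sum_i y_i\nabla c_i(x^*)\ \Big|\ y\in\Lambda,\ y_j=0\text{ if }c_j(x^*)<0\Big\}.$$

It is *AL-regular* [3] when every limit of $\rho\nabla P(x)$, as $x\to x^*$ and $\rho\to\infty$, lies in $K(x^*)$.

An *admissible objective* is a $C^2$ subanalytic function $f(x,w)$ on $\mathbb R^n\times\mathbb R^l$, for some $l\geqslant0$. The *free variables* $w$ do not enter the constraints. The case $l=0$ is (NLP).

## 2 The PHR algorithm with a curvature test

For $\rho>0$ and $\bar y\in\Lambda$, the Powell–Hestenes–Rockafellar (PHR) function is

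$$L_{\rho,\bar y}(x)\doteq f(x)+\frac1{2\rho}\|\pi(\bar y+\rho c(x))\|^2 .$$

We use the safeguarded scheme of [9], with a second-order test of the kind introduced in [2].

> **Algorithm 1**
>
> **Input:** $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, a compact set $\mathcal B\subset\Lambda$ and $\bar y^1\in\mathcal B$. For $k=1,2,\dots$:
>
> **Step 1** *(Subproblem).* Choose $\varepsilon_k\geqslant0$ and find $x^k$ such that, with
> $$y^k\doteq\pi(\bar y^k+\rho_kc(x^k)),\qquad J_k\doteq\mathcal E\cup\{j\in\mathcal I\mid \bar y^k_j+\rho_kc_j(x^k)\geqslant-1\},$$
> one has
> $$\Big\|\nabla f(x^k)+\sum_iy_i^k\nabla c_i(x^k)\Big\|\leqslant\varepsilon_k, \tag{1}$$
> $$\nabla^2f(x^k)+\sum_iy_i^k\nabla^2c_i(x^k)+\rho_kA_{J_k}(x^k)^TA_{J_k}(x^k)\succeq-\varepsilon_kI. \tag{2}$$
>
> **Step 2** *(Penalty parameter).* Let $V^k\doteq(y^k-\bar y^k)/\rho_k$. If $k=1$ or $\|V^k\|_\infty\leqslant\tau\|V^{k-1}\|_\infty$, choose $\rho_{k+1}\geqslant\rho_k$. Otherwise choose $\rho_{k+1}\geqslant\gamma\rho_k$.
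>
> **Step 3** *(Estimates).* Choose $\bar y^{k+1}\in\mathcal B$.

A *run* is an execution with any input and any permitted choices. It is *$\theta$-accurate* if

$$\varepsilon_k\to0\quad\text{and}\quad\varepsilon_k=O(\rho_k^{-\theta}).$$

Throughout, $\theta\geqslant0$ is rational. The case $\theta=0$ is the usual requirement $\varepsilon_k\to0$. The number $-1$ in $J_k$ could be replaced by any nonpositive constant.

Every local minimizer of $L_{\rho_k,\bar y^k}$ passes Step 1 with $\varepsilon_k=0$. To see this, replace $[\,\cdot\,]_+^2$ by $(\cdot)^2$ in the terms with $\bar y_j^k+\rho_kc_j(x^k)=0$. This gives a local $C^2$ majorant that is also minimized at $x^k$, and the matrix in (2) dominates its Hessian. We call a local minimizer *nondegenerate* if the PHR function is $C^2$ near it and has a positive definite Hessian there.

We will use a standard fact. If $x^k$ tends to a feasible point $x^*$ along a subsequence on which $y^k$ is bounded, then $x^*$ is KKT. Indeed, either $\rho_k\to\infty$ or $V^k\to0$. In both cases $y_j^k$ eventually vanishes on the subsequence whenever $c_j(x^*)<0$, so one can pass to the limit in (1).

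### 2.1 The limit cones of the method

It remains to understand divergent multipliers.

**Definition 1.** *Let $x^*$ be feasible. A vector $v$ belongs to $K_\theta(x^*)$ if there are infeasible points $x^k\to x^*$, positive numbers $\rho_k$ and $\sigma_k\to0$, a rational $\beta>1$, a constant $M>0$, a set $J\supset\mathcal E$ and a vector $b\in\Lambda$ supported on $J$ such that:*

- **(D1)** *$\rho_k\phi(x^k)^\beta$ has a finite positive limit;*
- **(D2)** *$c_j(x^k)\leqslant0$ for $j\notin J$, and $\rho_kc_j(x^k)\geqslant-M$ for $j\in J\cap\mathcal I$;*
- **(D3)** *$\rho_k\nabla P(x^k)+\sum_ib_i\nabla c_i(x^k)\to v$;*
- **(D4)** *$\rho_k\big[\nabla_J^2P(x^k)-\kappa_k\nabla\phi(x^k)\nabla\phi(x^k)^T\big]\succeq-MI$, where*

$$\frac1{\kappa_k}\doteq\frac1\beta+\sigma_k\Big(1+\frac1{\rho_k^{1+\theta}\phi(x^k)^2}\Big). \tag{3}$$

The cone $K_\theta(x^*)$ may be empty, and it can only shrink as $\theta$ grows. By (D1), $\rho_k\phi(x^k)\to\infty$. So for $\theta\geqslant1$, formula (3) says only that $\kappa_k$ tends to $\beta$ from below, and

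$$K_\theta(x^*)=K_1(x^*)\quad\text{for all }\theta\geqslant1 .$$

Adding free variables replaces $K_\theta(x^*)$ by $K_\theta(x^*)\times\{0\}$.

The test (2) directly gives (D4) only with $\kappa_k=0$. The rank-one term is additional information, and the next theorem shows that it is exactly the right amount.

**Theorem 1.** *Let $c$ be $C^2$ and subanalytic, let $x^*$ be feasible and let $\theta\geqslant0$ be rational. For $v\in\mathbb R^n$, the following are equivalent.*

*(a) $v\in K_\theta(x^*)$.*

*(b) For some admissible objective $f$, some $\theta$-accurate run has a subsequence along which $\|y^k\|\to\infty$ and the iterates tend to a point $(x^*,w^*)$ with $\nabla f(x^*,w^*)=(-v,0)$.*

*(c) Statement (b) holds for the whole sequence, with a polynomial objective and one free variable. If $\theta\geqslant1$, then in addition every iterate is a nondegenerate local minimizer of its subproblem.*

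Clearly (c) implies (b). We prove the other two implications after some preparation.

### 2.2 Two tools

Since $x$ stays in a compact ball and all exponents are rational, the sets and functions below are globally subanalytic. We use two properties of this class [15, 16].

- *Curve selection:* a point in the closure of such a set is the limit, as $t\downarrow0$, of a subanalytic arc in the set.
- *Puiseux expansion:* for small $t>0$, such a function $\zeta(t)$ is either identically zero or equal to $t^\nu U(t^{1/N})$, with $\nu\in\mathbb Q$, $N\in\mathbb N$, $U$ analytic and $U(0)\ne0$.

A dot will always denote the operator $t\,\frac{d}{dt}$. The expansion gives $\dot\zeta=(\nu+o(1))\zeta$. For vector functions it follows that

$$\dot\zeta=O(\|\zeta\|),\qquad\text{and}\qquad\dot\zeta\to0\ \text{ if $\zeta$ is bounded}. \tag{4}$$

The second tool absorbs the safeguarded estimates. It rests on the elementary inequality

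$$(a_1+a_2)^2\geqslant(1-\eta)a_1^2-a_2^2/\eta\qquad(\eta>0). \tag{5}$$

**Lemma 1.** *Let $A$ be a matrix, $W$ a symmetric matrix, $\rho,M>0$ and $\lambda>1$. Suppose that $0\leqslant\kappa\leqslant C$, $\|W\|\leqslant C\lambda$ and $\|u-\tilde u\|\leqslant C/\lambda$. If*

$$W+\rho A^T(I-\kappa uu^T)A\succeq-MI,$$

*then*

$$W+\rho A^T(I-\tilde\kappa\tilde u\tilde u^T)A\succeq-(M+C^4)I,\qquad\text{where}\quad\tilde\kappa\doteq\kappa\,\frac{1-1/\lambda}{1+C^3/\lambda}.$$

*Proof.* By (5) with $\eta=1/\lambda$,

$$(u^TAd)^2\geqslant(1-1/\lambda)(\tilde u^TAd)^2-(C^2/\lambda)\|Ad\|^2 .$$

With $\delta\doteq C^3/\lambda$, the hypothesis therefore gives

$$W+(1+\delta)\rho A^TA-\kappa(1-1/\lambda)\rho A^T\tilde u\tilde u^TA\succeq-MI .$$

Divide by $1+\delta$ and use $\|W-W/(1+\delta)\|\leqslant\delta\|W\|\leqslant C^4$. □

Along an arc $(x(t),\rho(t))$ satisfying (D1) and (D2), we abbreviate

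$$\lambda\doteq\rho\phi\to\infty,\qquad A\doteq A_J,\qquad u\doteq r_J/\phi,\qquad W\doteq\rho\sum_ir_i\nabla^2c_i=O(\lambda).$$

Then $A^Tu=\nabla\phi$, and the matrix in (D4) is $W+\rho A^T(I-\kappa uu^T)A$.

Let $\nu$ and $-\alpha$ be the leading exponents of $\phi$ and $\rho$ in $t$, so that $\beta=\alpha/\nu$. By (D2) and (4),

$$\rho c_J=\lambda u+O(1),\qquad A\dot x=\dot c_J=O(\phi),\qquad u^TA\dot x=\dot\phi=(\nu+o(1))\phi. \tag{6}$$

### 2.3 Divergent multipliers lead into the cone

*Proof that (b) implies (a).* We absorb the free variables into $x$ and work along the given subsequence.

**Step 1: passing to an arc.** The map $\pi$ is nonexpansive and positively homogeneous, so $\|y^k-\rho_kr(x^k)\|\leqslant\|\bar y^k\|$. Hence $\rho_k\phi(x^k)\to\infty$, and in particular $\rho_k\to\infty$.

Adding $\rho_k^{-1-\theta}$ to $\varepsilon_k$, we may assume $\varepsilon_k>0$. After taking a further subsequence, $\bar y^k$ converges and the sets

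$$J\doteq J_k,\qquad S\doteq\mathcal E\cup\{j\in\mathcal I\mid y^k_j>0\}\subset J$$

do not depend on $k$. Fix $R$ with $\|\bar y^k\|\leqslant R$ and $\varepsilon_k\leqslant R\rho_k^{-\theta}$.

Consider all tuples $(x,\rho,\bar y,\varepsilon)$ that satisfy (1) and (2), have the index sets $J$ and $S$, and obey

$$\|x-x^*\|\leqslant1,\quad\phi(x)>0,\quad\rho>0,\quad\bar y\in\Lambda,\quad\|\bar y\|\leqslant R,\quad0<\varepsilon\leqslant R\rho^{-\theta}.$$

Apply curve selection in the coordinates $(x,1/(\rho\phi(x)),\bar y,\varepsilon)$. We obtain an arc of such tuples with $x\to x^*$, $\lambda\to\infty$ and $\varepsilon\to0$.

On this arc $\alpha>\nu>0$, so (D1) holds with $\beta=\alpha/\nu$. The definition of $J$ gives (D2). The vector $y-\rho r$ is bounded, lies in $\Lambda$ and is supported on $J$. If $b$ is its limit, then (1) gives (D3) with $v=-\nabla f(x^*)$. It remains to prove (D4).

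**Step 2: differentiating the residual.** Let $H$ be the matrix in (2), and let

$$e\doteq\nabla f+\sum_{i\in S}(\bar y_i+\rho c_i)\nabla c_i$$

be the residual in (1). Differentiation along the arc gives

$$H\dot x=\dot e-\sum_{i\in S}(\dot{\bar y}_i+\dot\rho c_i)\nabla c_i+\sum_{i\in J\setminus S}\rho\,\dot c_i\nabla c_i .$$

For $i\in J\setminus S$ we have $r_i=0$ and $\rho c_i=O(1)$, so $\rho\dot c_i=O(1)$ by (4). Also by (4), $\dot e=O(\varepsilon)$, $\dot{\bar y}\to0$ and $\dot x\to0$.

Put $a\doteq-\dot\rho/\rho\to\alpha$ and $G\doteq H+\varepsilon I\succeq0$. Using (6), we get

$$z\doteq G\dot x=a\lambda A^T\tilde u+O(\varepsilon),\qquad\text{with}\quad\tilde u=u+O(1/\lambda), \tag{7}$$

and then

$$z^T\dot x=a\rho\phi^2(\nu+o(1))+o(\varepsilon).$$

Since $\varepsilon\leqslant R\rho^{-\theta}$, there is a positive function $\sigma\to0$ such that

$$z^T\dot x\leqslant a^2\rho\phi^2/\kappa,$$

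where $\kappa$ is given by (3). Enlarging $\sigma$, we may assume $\sigma\geqslant\sqrt\varepsilon$.

**Step 3: the additional curvature.** As $G\succeq0$, the Cauchy–Schwarz inequality gives $(z^Td)^2\leqslant(z^T\dot x)(d^TGd)$ for every $d$. Combining this with (7), and using (5) with $\eta=\sqrt\varepsilon$, we find

$$d^TGd\geqslant\frac{\kappa\,(z^Td)^2}{a^2\rho\phi^2}\geqslant(1-\sqrt\varepsilon)\,\kappa\rho\,(\tilde u^TAd)^2-O\Big(\frac{\kappa\,\varepsilon^{3/2}}{\rho\phi^2}\Big)\|d\|^2 .$$

The last coefficient is bounded, because (3) implies

$$\frac{\kappa}{\rho\phi^2}\leqslant\frac{\rho^\theta}{\sigma}\leqslant\frac R{\varepsilon^{3/2}} .$$

Moreover $G=W+\rho A^TA+O(1)$. Therefore

$$W+\rho A^T\big(I-(1-\sqrt\varepsilon)\kappa\,\tilde u\tilde u^T\big)A\succeq-O(1)\,I .$$

Lemma 1 replaces $\tilde u$ by $u$. Altogether, $\kappa$ has been multiplied by a factor that tends to $1$ from below. The resulting coefficient again has the form (3), with another positive $\sigma\to0$. This proves (D4) along any sequence $t_k\downarrow0$. □

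### 2.4 Every element of the cone is attained

*Proof that (a) implies (c).*

**Step 1: a normalized arc.** Fix $\beta,M,J,b$ as in Definition 1. Apply curve selection in the coordinates $(x,\rho\phi^\beta,\sigma,\rho\nabla P)$. This gives an arc $(x(t),\rho(t),\sigma(t))$ that satisfies (D1)–(D4) as $t\downarrow0$.

Add to $J$ every index $j$ for which $c_j(x(t))\equiv0$. This preserves all four conditions, and now $c_j(x(t))<0$ for $j\notin J$ and small $t$.

After replacing $t$ by a suitable power, we may assume that $x$, $\rho\nabla P$ and all $\nabla c_i$ are analytic functions of $t$ at $0$, and that

$$\sigma,\qquad1/\lambda,\qquad\dot\rho/\rho+\alpha,\qquad\dot\phi/\phi-\nu\qquad\text{are all }O(t^4). \tag{8}$$

**Step 2: the parameters and the objective.** Set $\hat\rho\doteq(1+t)\rho$ and

$$\bar y_i\doteq\begin{cases}b_i,&i\in\mathcal E,\\ b_i+t+\hat\rho\,[-c_i]_+,&i\in J\cap\mathcal I,\\0,&i\notin J.\end{cases}$$

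By (D2), $\bar y$ is bounded. The quantity $\bar y_j+\hat\rho c_j$ is positive for $j\in J\cap\mathcal I$ and negative for $j\notin J$. Moreover,

$$y\doteq\pi(\bar y+\hat\rho c)=b+\hat\rho r+t\mathbf 1_{J\cap\mathcal I}.$$

Thus $\|y\|\to\infty$, while $q(t)\doteq\sum_iy_i\nabla c_i$ is analytic at $0$ with $q(0)=v$.

Let $\psi$ be a primitive of $-q^Tx'$. For a constant $N$ to be fixed below, define, for $w$ near $0$,

$$f(x,w)\doteq\psi(w)-q(w)^T(x-x(w))+\frac N2\|x-x(w)\|^2 . \tag{9}$$

At $\xi(t)\doteq(x(t),t)$ we have $\nabla f=(-q(t),0)$. Hence $L_t\doteq L_{\hat\rho(t),\bar y(t)}$ satisfies

$$\nabla L_t(\xi(t))=0. \tag{10}$$

**Step 3: the Hessian.** The function $L_t$ is $C^2$ near $\xi(t)$. Let $\mathcal H$ be its Hessian there. The $xx$ block is

$$H=NI+(1+t)(W+\rho A^TA)+O(1),$$

where the last term does not depend on $N$.

Differentiating (10) gives $\mathcal H\dot\xi=(z,0)$, where $\dot\xi=(\dot x,t)$ and

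$$z=-A^T(\dot{\bar y}_J+\dot{\hat\rho}\,c_J)=a\hat\rho\phi A^T\tilde u .$$

Here $a\doteq-\dot{\hat\rho}/\hat\rho=\alpha-t+O(t^2)$ and $\tilde u=u+O(1/\lambda)$. Neither depends on $N$. By (6) and (8),

$$z^T\dot x=a\hat\rho\phi^2(\nu+O(t^4))>0 .$$

Put $\varepsilon\doteq t\rho^{-\theta}$ if $\theta<1$, and $\varepsilon\doteq0$ if $\theta\geqslant1$. Let $e_w$ be the last coordinate vector. Every vector of $\mathbb R^{n+1}$ can be written uniquely as $(d,0)+s\dot\xi$. At this vector, the quadratic form of $\mathcal H+\varepsilon e_we_w^T$ equals

$$d^THd+2s\,z^Td+s^2(z^T\dot x+\varepsilon t^2).$$

It is positive definite if and only if

$$H\succ\frac{zz^T}{z^T\dot x+\varepsilon t^2}=\hat\kappa\hat\rho A^T\tilde u\tilde u^TA, \tag{11}$$

where

$$\frac1{\hat\kappa}=\frac1\beta+\frac t{\alpha\beta}+O(t^2)+\frac{\varepsilon t^2}{a^2\hat\rho\phi^2}.$$

On the other hand, (D4), Lemma 1 and (8) give

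$$W+\rho A^T(I-\tilde\kappa\tilde u\tilde u^T)A\succeq-O(1)\,I,\qquad\frac1{\tilde\kappa}=\frac1\beta+O(t^4)\Big(1+\frac1{\rho^{1+\theta}\phi^2}\Big).$$

If $\theta<1$, the last term of $1/\hat\kappa$ has the exact order $t^3/(\rho^{1+\theta}\phi^2)$. If $\theta\geqslant1$, then $1/(\rho^{1+\theta}\phi^2)\to0$. In either case $\hat\kappa\leqslant\tilde\kappa$ for small $t$, and so

$$H-\hat\kappa\hat\rho A^T\tilde u\tilde u^TA\succeq(N-O(1))\,I .$$

Fix $N$ large. Then (11) holds, and $\mathcal H+\varepsilon I\succ0$ for all small $t$.

**Step 4: making the objective polynomial.** Replace $\psi$, $q$ and $x(\cdot)$ in (9) by their Taylor polynomials of degree $D\geqslant2$. For bounded $x$, this changes the gradient and Hessian of $f$ by $O(|w|^{D-1})$. The gradient at $(x^*,0)$ is still $(-v,0)$.

If $\theta<1$, take $D$ with $t^{D-1}=o(\varepsilon)$. Then $\xi(t)$ satisfies (1) and (2) with tolerance $2\varepsilon$, since the matrix in (2) dominates the Hessian.

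If $\theta\geqslant1$, let $\mu(t)>0$ be the least eigenvalue of $\mathcal H$. Consider the balls around $\xi(t)$, of radius at most $\min\{t,1/\rho\}$, on which each $\bar y_j+\hat\rho c_j$, $j\in\mathcal I$, keeps its sign and $\nabla^2L_t\succeq(\mu/2)I$. Let $\delta(t)>0$ be half the supremum of their radii.

Both $\mu$ and $\delta$ are positive and subanalytic, so $t^{D-1}=o(\mu\delta)$ for large $D$. On the ball of radius $\delta$, the new PHR function then has Hessian at least $(\mu/4)I$, and its gradient at the center is $o(\mu\delta)$. It therefore has a nondegenerate minimizer in the interior of the ball. The multiplier at this minimizer differs from $y(t)$ by $O(\rho\delta)=O(1)$, so it still diverges.

Finally, choose $t_k\downarrow0$ with $\hat\rho(t_{k+1})\geqslant\gamma\hat\rho(t_k)$, and a compact $\mathcal B$ containing all $\bar y(t_k)$. These choices define the required run. □

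## 3 The weakest constraint qualifications at each accuracy

### 3.1 Convergence to KKT points

**Definition 2.** *A feasible point $x^*$ is* AL$_\theta$-regular *if $K_\theta(x^*)\subset K(x^*)$.*

**Theorem 2.** *Under the assumptions of Theorem 1, the following are equivalent.*

*(a) $x^*$ is AL$_\theta$-regular.*

*(b) For every admissible objective, each accumulation point $(x^*,w^*)$ of a $\theta$-accurate run is KKT.*

*For $\theta\geqslant1$ they are also equivalent to:*

*(c) For every polynomial objective with one free variable, each limit $(x^*,w^*)$ of a run consisting of nondegenerate local minimizers is KKT.*

*Proof.* Assume (a), and take a subsequence tending to $(x^*,w^*)$. By (1), $\nabla_wf(x^*,w^*)=0$. If the multipliers have a bounded subsequence, the limit is KKT. Otherwise Theorem 1 gives $-\nabla_xf(x^*,w^*)\in K_\theta(x^*)\subset K(x^*)$. This proves (b).

A run of local minimizers is $\theta$-accurate with $\varepsilon_k=0$, so (b) implies (c).

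If (a) fails, apply Theorem 1(c) to some $v\in K_\theta(x^*)\setminus K(x^*)$. The resulting run violates (b), and it violates (c) when $\theta\geqslant1$. □

Consequently, AL$_1$-regularity is necessary for every version of Step 1 that accepts all nondegenerate local minimizers. This covers tests of necessary optimality conditions of any order, at any accuracy.

**Remark 1.** The same proof works with $K(x^*)$ replaced by any larger set. For instance, B-stationarity of the limit points is guaranteed exactly when $K_\theta(x^*)$ lies in the polar of the tangent cone.

**Remark 2.** AL$_1$-regularity is a constraint qualification for all $C^2$ objectives, subanalytic or not. If $x^*$ is a local minimizer of such an $f$, it is a strict local minimizer of $\nabla f(x^*)^Tx+C\|x-x^*\|^2$ on the feasible set for large $C$. By the usual penalty argument (see the proof of [3, Theorem 2]), it is a limit of local minimizers of the subproblems for this quadratic objective. Theorem 2 then shows that it is KKT.

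Accuracy helps only in combination with the curvature test.

**Proposition 1.** *If the feasible point $x^*$ is not AL-regular, there is an objective $f(x,w)$, analytic near $(x^*,0)$, such that exact stationary points of $f+\rho_kP$, with $\rho_k\to\infty$, converge to the non-KKT point $(x^*,0)$.*

*Proof.* Curve selection gives an arc with $x\to x^*$, $\rho\to\infty$ and $q\doteq\rho\nabla P\to v\notin K(x^*)$. Reparametrize it so that $x$ and $q$ are analytic at $0$, and define $f$ by (9). Then $(x(t),t)$ is stationary for $f+\rho(t)P$, and $\nabla f(x^*,0)=(-v,0)$. □

### 3.2 Boundedness of the multipliers

For this question, the parameters of Definition 1 can be eliminated.

**Definition 3.** *Let $\kappa\geqslant0$. A sequence of infeasible points $x^k\to x^*$ is* $\kappa$-flat *if there are a set $J\supset\mathcal E$ and positive numbers $\eta_k\to0$ such that, at $x^k$,*

$$\|\nabla\phi\|\leqslant\eta_k,\qquad\nabla^2_JP-\kappa\nabla\phi\nabla\phi^T\succeq-\eta_k\phi\,I,$$

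*with $c_j\leqslant0$ for $j\notin J$ and $c_j\geqslant-\eta_k\phi$ for $j\in J\cap\mathcal I$.*

For equality constraints and $\kappa<2$, the matrix on the left is a positive multiple of $\nabla^2(\phi^{2-\kappa})$. Thus $\kappa=0$ concerns the squared infeasibility, while $1<\kappa<2$ concerns concave powers of it.

Say that $x^*$ has *property* (B$_\theta$) if, for every admissible objective and every $\theta$-accurate run, the multipliers are bounded along each subsequence that tends to a point $(x^*,w^*)$.

**Theorem 3.** *Under the assumptions of Theorem 1, (B$_\theta$) holds if and only if $K_\theta(x^*)=\emptyset$. Moreover:*

*(i) for $\theta<1$, it holds if and only if no $0$-flat sequence tends to $x^*$;*

*(ii) for $\theta\geqslant1$, it holds if and only if no $\kappa$-flat sequence with $\kappa>1$ tends to $x^*$.*

*When (B$_1$) fails, it fails for a polynomial objective with one free variable and a run of nondegenerate local minimizers.*

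*Proof.* The first and last assertions follow from Theorem 1.

A sequence as in Definition 1 is $0$-flat, with $\eta_k$ a constant multiple of $1/(\rho_k\phi(x^k))$. If $\theta\geqslant1$, then $\kappa_k\to\beta$, so a tail of the sequence is $\kappa$-flat for any given $\kappa\in(1,\beta)$.

Conversely, suppose that a $\kappa$-flat sequence exists. By curve selection in $(x,\eta)$ and Puiseux expansion, we may assume that $\eta_k\leqslant\phi(x^k)^s$ for some $s>0$. Take a rational $\beta\in(1,1+s)$, and set

$$\rho_k\doteq\phi(x^k)^{-\beta},\qquad\lambda_k\doteq\rho_k\phi(x^k).$$

Then $\lambda_k\eta_k\to0$, so (D1)–(D3) hold with $b=0$ and $v=0$.

In case (ii), choose also $\beta\leqslant\kappa$. Then $\kappa_k\leqslant\kappa$ for any $\sigma_k>0$, and (D4) follows.

In case (i), choose also $\beta<3/(2+\theta)$, which is possible because $\theta<1$. Put

$$\sigma_k\doteq\lambda_k\rho_k^{1+\theta}\phi(x^k)^2=\phi(x^k)^{3-\beta(2+\theta)}\to0 .$$

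Then (3) gives $\kappa_k\leqslant1/\lambda_k$. Since $\nabla\phi\nabla\phi^T\preceq A_J^TA_J$,

$$\rho_k\big[\nabla_J^2P-\kappa_k\nabla\phi\nabla\phi^T\big]\succeq(1-\kappa_k)\rho_k\nabla_J^2P+\kappa_k\rho_k\sum_ir_i\nabla^2c_i\succeq-O(1)\,I .$$

This is (D4). In both cases $0\in K_\theta(x^*)$. □

So no power rate slower than $1/\rho_k$ gives a better boundedness guarantee than $\varepsilon_k\to0$, while the rate $1/\rho_k$ already matches exact local minimization.

## 4 Verifying the new conditions

### 4.1 Some classes of singular constraints

Our first criterion involves only derivatives at $x^*$. Let $\mathcal A$ be the set of active indices, including the equalities, and let

$$\chi\doteq|\mathcal A|-\operatorname{rank}A_{\mathcal A}(x^*)$$

be the corank. Call $u\in\Lambda\setminus\{0\}$ *abnormal* if it is supported on $\mathcal A$ and $\sum_iu_i\nabla c_i(x^*)=0$. Let $\iota$ be the least number of negative eigenvalues of $\sum_iu_i\nabla^2c_i(x^*)$ on $\ker A_{\mathcal A}(x^*)$, over all abnormal $u$. We put $\iota=\infty$ if there is no such $u$.

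Comparing index and corank is classical in the theory of abnormal extremals [1, 7], and the limiting subspace argument below follows that tradition.

**Proposition 2.** *If $\iota\geqslant\chi$, then (B$_1$) holds. If $\iota\geqslant\chi+1$, then (B$_0$) holds.*

*Proof.* Let $x^k$ be $\kappa$-flat. Then $J\subset\mathcal A$, and a subsequence of $u^k\doteq r(x^k)/\phi(x^k)$ tends to an abnormal $u$.

Suppose first that $\kappa>1$. The subspace

$$T_k\doteq\{d\mid A_{\mathcal A}(x^k)d\in\mathbb Ru^k_{\mathcal A}\}$$

has dimension at least $n-|\mathcal A|+1$. On it, $\|A_Jd\|^2=(\nabla\phi^Td)^2$. Flatness therefore gives $\sum_iu_i^k\nabla^2c_i(x^k)\succeq-\eta_kI$ on $T_k$.

Let $T$ be a subsequential limit of the $T_k$. For $d\in T$, the vector $A_{\mathcal A}(x^*)d$ is both parallel and orthogonal to $u_{\mathcal A}$, so it vanishes. Hence $T$ is a subspace of $\ker A_{\mathcal A}(x^*)$ of codimension at most $\chi-1$, on which $\sum_iu_i\nabla^2c_i(x^*)$ is positive semidefinite. Thus $\iota\leqslant\chi-1$.

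For $\kappa=0$, the same argument with $T_k\doteq\ker A_{\mathcal A}(x^k)$ gives $\iota\leqslant\chi$. Now apply Theorem 3. □

For one analytic equation, these criteria are also necessary.

**Corollary 1.** *Let the only constraint be $h(x)=0$, where $h\not\equiv0$ is scalar and analytic, $h(x^*)=0$ and $\nabla h(x^*)=0$. Then $\iota$ is the smaller of the numbers of positive and negative eigenvalues of $B\doteq\nabla^2h(x^*)$, and:*

- *if $\iota\geqslant2$, then (B$_\theta$) holds for every $\theta$;*
- *if $\iota=1$, then (B$_\theta$) holds exactly when $\theta\geqslant1$;*
- *if $\iota=0$, then (B$_\theta$) holds for no $\theta$.*

*Proof.* Here $\chi=1$, so Proposition 2 gives the positive assertions. An infeasible sequence tending to $x^*$ is $\kappa$-flat exactly when

$$\operatorname{sign}(h)\nabla^2h+(1-\kappa)\frac{\nabla h\nabla h^T}{|h|}\succeq-o(1)\,I. \tag{12}$$

We may replace $h$ by $-h$ when convenient.

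Let $\iota=0$, say $B\succeq0$. If $B\ne0$, take $d$ with $d^TBd>0$ and let $\kappa=3/2$. Along $x^*+sd$, $s\downarrow0$, the matrix in (12) tends to $B-Bdd^TB/(d^TBd)\succeq0$. If $B=0$, the lowest-order form of $h$ has degree at least three. The matrix then tends to zero along any ray on which that form is nonzero.

Let $\iota=1$, and say that $B$ has exactly one negative eigenvalue. Choose $d$ with $d^TBd=0$ and $Bd\neq0$. Then $B\succeq0$ on $(Bd)^\perp$. Indeed, if $e\perp Bd$ and $e^TBe<0$, then $B\succeq0$ on $(Be)^\perp$. This subspace contains the null vector $d$, so $Bd$ is orthogonal to it as well as to $e$, which forces $Bd=0$.

Take $d^k\to d$ with $(d^k)^TBd^k>0$. Let $s_k\downarrow0$ so fast that $h>0$ at $x^*+s_kd^k$. At these points $\nabla h/s_k\to Bd$ and $h/s_k^2\to0$. For $\kappa=0$, the matrix in (12) is thus $B+o(1)$ plus a divergent positive rank-one term whose direction tends to that of $Bd$. By compactness of the unit sphere, (12) holds. □

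The next two results concern matrix constraints.

**Proposition 3.** *Let the constraints be $X(x)Z(x)=0$ and $e(x)=0$, where $X$, $Z$ and $e$ are $C^2$ and subanalytic, and $X$ and $Z$ are matrix-valued. If the gradients of all entries of $X$, $Z$ and $e$ are linearly independent at the feasible point $x^*$, then (B$_1$) holds, whatever the ranks of $X(x^*)$ and $Z(x^*)$.*

*Proof.* We use Frobenius norms and argue along a $\kappa$-flat sequence. Put $R\doteq XZ$. The coefficients of $\nabla P$ with respect to the independent gradients are $RZ^T$, $X^TR$ and $e$. Since $\nabla P=o(\phi)$, all three are $o(\phi)$.

Let $Q$ be the spectral projector of $X^TX$ for the eigenvalues not exceeding $\phi$. Then

$$\|XQ\|^2=O(\phi),\qquad\phi\,\|(I-Q)Z\|^2\leqslant\|XZ\|^2\leqslant\phi^2 .$$

By linear independence, there is $d$ with $\|d\|^2=O(\phi)$ and

$$X'd=XQ,\qquad Z'd=(I-Q)Z,\qquad e'd=0 .$$

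For this direction, $A_{\mathcal E}d=(R,0)=r+o(\phi)$. Since $(X'd)(Z'd)=0$,

$$\sum_ir_i\,d^T\nabla^2c_i\,d=\langle RZ^T,X''[d,d]\rangle+\langle X^TR,Z''[d,d]\rangle+\langle e,e''[d,d]\rangle=o(\phi^2).$$

Flatness now gives $(1-\kappa)\phi^2\geqslant-o(\phi^2)$. Hence $\kappa\leqslant1$, and Theorem 3 applies. □

**Proposition 4.** *Let the only constraint be $h(x)=0$, where the scalar polynomial $h$ is affine in each variable separately. Then every feasible point is AL$_1$-regular.*

*Proof.* If $\nabla h(x^*)\ne0$, then $K_1(x^*)$ is empty by (D1) and (D3). Otherwise $K(x^*)=\{0\}$. Suppose that $v=\lim\rho_kh\nabla h\in K_1(x^*)$ has a component $v_i\ne0$. Then $\|\nabla h\|=O(|\partial_ih|)$ along the sequence.

Since $\partial_i^2h=0$ and $\kappa_k\to\beta>1$, the $i$th diagonal entry in (D4) shows that $\rho_k(\partial_ih)^2$ is bounded. The Łojasiewicz gradient inequality [8] states that $|h|^s\leqslant C\|\nabla h\|$ near $x^*$ for some $s<1$. Thus $|h|=o(|\partial_ih|)$, and $\rho_kh\,\partial_ih\to0$. This contradicts $v_i\ne0$. □

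In particular, for the constraint $\det X=0$, every feasible accumulation point of a $1$-accurate run is KKT, for every admissible objective. At matrices of corank at least three, the Hessian of the determinant vanishes and (B$_1$) fails by Corollary 1. So Theorems 2 and 3 describe different properties.

### 4.2 Comparison with known constraint qualifications

By (D2) and (D3), AL-regularity implies AL$_0$-regularity. The error bound condition is equivalent to a positive lower bound on $\|\nabla\phi\|$ at infeasible points near $x^*$ [5], so it excludes flat sequences. We obtain

$$\begin{array}{ccccc}
\text{error bound}&\Rightarrow&(\mathrm B_0)&\Rightarrow&(\mathrm B_1)\\
\Downarrow&&\Downarrow&&\Downarrow\\
\text{AL-regularity}&\Rightarrow&\text{AL}_0\text{-regularity}&\Rightarrow&\text{AL}_1\text{-regularity}.
\end{array}$$

For $x_1^2+x_2^2-x_3^2-x_4^2=0$, the origin satisfies (B$_0$) by Corollary 1. It violates Abadie's CQ, and hence AL-regularity [3, Theorem 9]. So the first implication in each row is strict. The next example shows that the second is strict too.

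**Example 1** (The rate $1/\rho_k$ and subanalyticity are both needed). Consider

$$\text{minimize }\tfrac12(x_2-1)^2\quad\text{subject to}\quad x_1x_2=0 .$$

The origin is not KKT. It satisfies (B$_1$) by Corollary 1, so no $1$-accurate run accumulates there.

Now take $\bar y^k=0$, $\rho_{k+1}\geqslant\gamma\rho_k$, and any $\varepsilon_k\to0$ with $\rho_k\varepsilon_k\to\infty$. Put

$$s_k\doteq\Big(\frac4{\rho_k\varepsilon_k}\Big)^{1/4},\qquad x^k\doteq\Big(s_k,\ \frac1{1+\rho_ks_k^2}\Big)\to0 .$$

The gradient in (1) is $(\rho_ks_k(x_2^k)^2,0)$, whose norm is at most $1/(\rho_ks_k^3)$. The matrix in (2) is

$$\begin{bmatrix}\rho_k(x_2^k)^2&2\rho_ks_kx_2^k\\2\rho_ks_kx_2^k&1/x_2^k\end{bmatrix}\succeq-\frac4{\rho_ks_k^4}\,I=-\varepsilon_kI,$$

as one sees by completing the square. Both tests hold for large $k$. Thus an arbitrarily slow divergence of $\rho_k\varepsilon_k$ permits a non-KKT limit.

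Next, add the $C^\infty$ function $e^{-1/x_1^2}\sin^2(1/x_1)$ to the objective. Its positive zeros $s$ accumulate at $0$, and each point $(s,0)$ is a strict local minimizer of the problem. Each is therefore a limit of local minimizers of the subproblems. A diagonal choice gives an exact run converging to the non-KKT origin. So subanalyticity cannot be replaced by smoothness.

**Example 2** (Abadie's CQ does not imply AL$_1$-regularity). The constraints $x_1^6+x_2^3\leqslant0$ and $x_2\leqslant0$, used in [3, Example 7], satisfy Abadie's CQ at the origin, where $K(0)=\{0\}\times\mathbb R_+$.

Take $x=(s,0)$ with $s\downarrow0$, $\rho=s^{-11}$, $\beta=11/6$, $J=\{1\}$ and $b=0$. Then

$$\rho\nabla P=(6,0),\qquad\nabla^2_JP=\operatorname{diag}(66s^{10},0)=\beta\,\nabla\phi\nabla\phi^T .$$

Hence $(6,0)\in K_1(0)\setminus K(0)$. Although the feasible set is convex, Theorem 2 provides a polynomial objective for which nondegenerate local minimizers of the subproblems converge to a non-KKT point.

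**Example 3** (Constraints on disjoint variables can interact). By Proposition 4, each of the constraints $x_1x_2=0$ and $x_3x_4x_5=0$ is AL$_1$-regular on its own. Together they are not.

Take $x=(s^{1/2},s^3,s,s,s)$, $\rho=s^{-4}$ and $\beta=4/3$. Then $\phi\sim s^3$ and $\rho\nabla P=(s^{5/2},1,s,s,s)$. Moreover,

$$\rho\,d^T\nabla^2P\,d\geqslant\tfrac12s^{-3}d_2^2-O(\|d\|^2),\qquad\rho\,(\nabla\phi^Td)^2\leqslant2s^{-2}d_2^2+O(\|d\|^2).$$

So (D4) holds and $(0,1,0,0,0)\in K_1(0)$, whereas $K(0)=\{0\}$.

## 5 Conclusions

For $C^2$ subanalytic problems, the cones $K_\theta$ determine when the safeguarded augmented Lagrangian method with a curvature test has KKT feasible limit points and bounded multipliers. A curvature test alone already weakens the CQs of [3, 5], whereas accuracy alone does not weaken AL-regularity. A curvature test with tolerance $O(1/\rho_k)$ gives the same guarantees as exact local minimization. Any further improvement through Step 1 requires a solver that sometimes rejects a nondegenerate local minimizer.

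Our counterexample runs use one free variable and prescribed multiplier estimates. We have not determined whether the same conditions remain necessary without that variable, or when the estimates follow the projected first-order update and the inner solver is warm-started. The sufficiency results cover these settings.
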